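# An exact, geometrically ergodic Polya-Gamma Gibbs sampler for logistic regression with Jeffreys' prior

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the posterior density of the logistic regression model under Jeffreys' prior. We construct a data augmentation (DA) algorithm for it that uses only standard random variates and has no Metropolis step, truncation or tuning. The Markov chain is geometrically ergodic for every design of full rank and every response vector, separated or not. Under conditions on the Fisher information and the leverages, its spectral gap has a lower bound free of sample size and dimension. These conditions hold with high probability for Gaussian covariates and bounded signal when the sample size is a large enough multiple of the dimension. Some restriction is needed for fast sampling. Unless NP = RP, no polynomial-time algorithm samples this posterior in all incomplete two-way layouts, even when the data come from the model with no treatment effects and bounded block effects.

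**AMS 2000 subject classifications:** Primary 60J05; secondary 62F15, 65C05.

**Keywords and phrases:** Jeffreys prior, Polya-Gamma distribution, data augmentation algorithm, geometric ergodicity, spectral gap, separation.

**Contents:** 1. Introduction. 2. The algorithm. 3. Main results. 4. Discussion. Appendices A and B. References.

## 1. Introduction

Let $Y_1,\dots,Y_N$ be independent binary responses with $\Pr(Y_i=1)=F(x_i^T\beta)$, where $F(s)=e^s/(1+e^s)$. We assume throughout that the $N\times p$ matrix $X$ with rows $x_i^T$ has rank $p$. With $f=F(1-F)$, the log-likelihood and the Fisher information are

$$\ell(\beta)=\sum_{i=1}^N\big\{y_ix_i^T\beta-\log(1+e^{x_i^T\beta})\big\},\qquad \mathcal I(\beta)=\sum_{i=1}^N f(x_i^T\beta)\,x_ix_i^T .$$

A flat prior on $\beta$ gives an improper posterior whenever the data are separated (Chen and Shao, 2000). In the one-way analysis of variance (ANOVA) model, a single group without a success is enough. The standard noninformative prior that avoids this defect is Jeffreys' prior, whose posterior is

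$$\pi(\beta\,|\,y)\propto e^{Q(\beta)},\qquad Q(\beta)=\ell(\beta)+\tfrac12\log\det\mathcal I(\beta). \tag{1}$$

It is proper for every $y$ (Ibrahim and Laud, 1991; Chen, Ibrahim and Kim, 2008). Its mode is the widely used estimator of Firth (1993); see Kosmidis and Firth (2021).

For flat and normal priors, posterior computation is routinely done with the Polya-Gamma data augmentation (DA) algorithm of Polson, Scott and Windle (2013). That algorithm does not apply to (1) in general, because the determinant couples all of the linear predictors. Chen et al. (2008) therefore use importance sampling, while Rigon and Aliverti (2023) substitute an approximating conjugate prior. The density (1) need not even be log-concave. For example, take $p=1$, $X=(1,\epsilon)^T$ and $y=(1,1)^T$ with $\epsilon$ small. The slope of $Q$ is close to $-1/2$ at $\beta=\log(1/\epsilon)$ and close to $0$ at $\beta=3\log(1/\epsilon)$.

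In this article, we show that (1) is exactly a mixture of flat-prior logistic posteriors for randomly enlarged data sets, and that the extra data are easy to simulate given $\beta$. The result is a two-block Gibbs sampler with a multivariate normal update of $\beta$. We prove that it is geometrically ergodic for every $X$ of full rank and every $y$. Hence the averages of all square integrable functions satisfy a central limit theorem, which is the basis for Monte Carlo standard errors. We also give conditions under which the spectral gap stays away from zero as $N$ and $p$ grow proportionally. Finally, unless NP = RP, no algorithm is efficient for all designs, even on typical data from a two-way ANOVA model.

We know of no earlier Gibbs sampler of this kind for (1), and the convergence theory of Polya-Gamma samplers concerns other priors. For normal priors, Choi and Hobert (2013) proved uniform ergodicity, and Lee and Zhang (2024) obtained polynomial mixing bounds. For the flat prior, Choi and Román (2017) proved that the Markov operator is trace-class in the one-way model, and Wang and Roy (2018) proved geometric ergodicity for general designs. All of these targets are log-concave, and the flat-prior results necessarily exclude separated data.

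The algorithm is described and validated in Section 2. Section 3 states our three theorems and proves the two that concern the chain. Section 4 discusses their limits. The remaining proofs are in the appendices.

## 2. The algorithm

For a given $\beta$, write $\psi_i=x_i^T\beta$, $F_i=F(\psi_i)$, $f_i=f(\psi_i)$ and

$$v_i=x_i^T\mathcal I(\beta)^{-1}x_i,\qquad h_i=f_iv_i .$$

The $h_i$ are the diagonal entries of a projection of rank $p$, so $0\le h_i\le1$ and $\sum_ih_i=p$. For $S\subseteq\{1,\dots,N\}$, let $X_S$ consist of the rows of $X$ indexed by $S$.

For an integer $n\ge1$, the $\mathrm{PG}(n,c)$ distribution has density $\cosh^n(c/2)\,e^{-c^2w/2}g_n(w)$ on $(0,\infty)$, where $g_n$ does not depend on $c$. It is the law of a sum of $n$ independent $\mathrm{PG}(1,c)$ variables, and its mean is at most $n/4$ (Polson et al., 2013). We let $\mathrm{PG}(0,c)$ be the point mass at zero.

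The chain $\Phi=\{\beta^{(m)}\}_{m=0}^\infty$ moves from $\beta^{(m)}=\beta$ as follows. Within a step, all draws are independent.

**Iteration $m+1$ of the DA algorithm:**

1. Draw a set $S$ of size $p$ with probability $\det(X_S)^2\prod_{i\in S}f_i\big/\det\mathcal I(\beta)$. Let $s_i$ be the indicator that $i\in S$.

2. Draw $Z\sim \mathrm N_p(0,I)$ and $V\sim\chi^2_{8N-p}$, and put $\gamma=\mathcal I(\beta)^{-1/2}Z/\sqrt V$. Set
$$c_i=(x_i^T\gamma)^2,\qquad r_i=c_if_i,\qquad b_i=\operatorname{arcosh}(1+c_i/2).$$

3. A *round* consists of tossing $N$ coins, where coin $i$ shows heads with probability $r_i/(1+r_i)$. Play until $4N$ rounds have each produced at most one head. Let $J$ be the total number of rounds. Let $t_i$ count the heads of coin $i$ in the rounds that produced two or more heads.

4. For each $i$, let $(A_i,B_i)$ be the first two counts of a trinomial vector with $J$ trials whose first two probabilities are
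$$\frac{c_i}{2+c_i}F_i^2\qquad\text{and}\qquad\frac{c_i}{2+c_i}(1-F_i)^2 .$$

5. For each $i$, draw $w_i\sim\mathrm{PG}(1+2s_i+2t_i,\psi_i)$ and $w_i^\pm\sim\mathrm{PG}(A_i+B_i,\psi_i\pm b_i)$. Set
$$\Omega=\operatorname{diag}(w_i+w_i^++w_i^-),\qquad u_i=y_i-\tfrac12+A_i-B_i-b_i(w_i^+-w_i^-).$$

6. Draw $\beta^{(m+1)}\sim \mathrm N_p(\Sigma X^Tu,\Sigma)$, where $\Sigma=(X^T\Omega X)^{-1}$.

The probabilities in Step 1 sum to one by the Cauchy–Binet formula. The set $S$ is a determinantal point process with $\mathrm E s_i=h_i$, and it can be drawn in $O(Np^2)$ operations by the sequential method of Hough, Krishnapur, Peres and Virág (2006).

Let $\xi=(S,\gamma,J,t,A,B,w,w^+,w^-)$ denote the latent data, and let $\pi(\xi\,|\,\beta)$ be its density under Steps 1–5.

**Proposition 1.** *There is a function $a(\xi)$, not depending on $\beta$, such that*

$$\pi(\beta\,|\,y)\,\pi(\xi\,|\,\beta)=a(\xi)\exp\Big\{u^TX\beta-\tfrac12\beta^TX^T\Omega X\beta\Big\}. \tag{2}$$

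*Thus Step 6 is a draw from the conditional density $\pi(\beta\,|\,\xi,y)$, and $\Phi$ is a DA chain with invariant density (1).*

*Proof.* We drop factors that depend only on $\xi$. Put $R=\sum_ir_i=\gamma^T\mathcal I(\beta)\gamma$. Steps 1 and 2 contribute

$$\frac{\prod_if_i^{s_i}}{\det\mathcal I(\beta)}\qquad\text{and}\qquad\frac{\det\mathcal I(\beta)^{1/2}}{(1+R)^{4N}},$$

the latter being a multivariate $t$ density. In a round of Step 3, the set of heads equals $T$ with probability $\prod_{i\in T}r_i/\prod_i(1+r_i)$. So there is at most one head with probability $(1+R)/\prod_i(1+r_i)$. Since $\xi$ does not record the outcomes within those $4N$ rounds, Step 3 contributes

$$(1+R)^{4N}\prod_if_i^{t_i}(1+r_i)^{-J}.$$

Because $F_i^2+(1-F_i)^2=1-2f_i$, the third probability in Step 4 is $2(1+r_i)/(2+c_i)$. That step therefore contributes

$$\prod_iF_i^{2A_i}(1-F_i)^{2B_i}(1+r_i)^{J-A_i-B_i}.$$

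On multiplying these four expressions by (1), the determinants, the powers of $1+R$ and the $J$th powers all cancel. Moreover, $2\cosh b_i=2+c_i$ gives

$$(1+e^{\psi_i+b_i})(1+e^{\psi_i-b_i})=(1+e^{\psi_i})^2(1+r_i).$$

Hence the product is

$$e^{\ell(\beta)}\prod_{i=1}^N f_i^{s_i+t_i}\big[F(\psi_i+b_i)F(\psi_i-b_i)\big]^{A_i}\big[F(-\psi_i-b_i)F(-\psi_i+b_i)\big]^{B_i}. \tag{3}$$

Finally, $F(c)^jF(-c)^l$ times the $\mathrm{PG}(j+l,c)$ density at $w$ is proportional, as a function of $c$, to $\exp\{(j-l)c/2-wc^2/2\}$. Applying this at $c=\psi_i$ and $c=\psi_i\pm b_i$ turns (3) into (2). □

**Remark 1.** Expression (3) is a logistic likelihood with offsets. It contains a success and a failure at each of the $p$ linearly independent rows in $S$. After a linear change of parameter, these observations form a one-way model that meets the propriety condition of Choi and Román (2017). Two devices in the construction have precedents. Removing a determinant with an auxiliary vector goes back to Weingarten and Petcher (1981), and keeping the failed attempts of a rejection scheme as latent data is the idea of Rao, Lin and Dunson (2016).

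The enlarged data set has $n_i=1+2(s_i+t_i+A_i+B_i)$ observations at $x_i$. The next lemma bounds the mean of this number uniformly in $\beta$, although $v_i$ can be exponentially large in $\beta$.

**Lemma 1.** *For every $\beta$, we have $\mathrm EJ\le9N$, $\mathrm E(Jc_i)\le2v_i$ and*

$$\mathrm E\,n_i\le\min\{1+4v_i,\ 25N\}.$$

*Proof.* The $j$th elementary symmetric function of the $r_i$ is at most $R^j/j!$. Therefore

$$\mathrm E(J\,|\,\gamma)=4N\,\frac{\prod_i(1+r_i)}{1+R}\le4N\prod_{i\ge2}(1+r_i)\le4N\sum_{j=0}^{N-1}\frac{R^j}{j!}.$$

Put $\alpha=p/2$ and $d=5N/2$, and write $(\alpha)_j$ for the rising factorial. Since $R=Z^TZ/V$ and $p\le N$, for $j\le N$ we have

$$\mathrm ER^j=\frac{(\alpha)_j}{\prod_{l=1}^j(4N-\alpha-l)}\le\frac{(\alpha)_j}{d^j}.$$

Also, $\alpha+1\le 3N/2$ and $(1-1/d)^N\ge3/5$, so

$$\sum_{j\ge0}\frac{(\alpha+1)_j}{j!\,d^j}=(1-1/d)^{-(\alpha+1)}\le(5/3)^{3/2}<\frac94 .$$

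This gives $\mathrm EJ\le9N$. By spherical symmetry, $\mathrm E(c_i\,|\,R)=v_iR/p$. Using $(\alpha)_{j+1}=\alpha(\alpha+1)_j$, we obtain

$$\mathrm E(Jc_i)\le4N\cdot\frac{v_i}{p}\cdot\frac{\alpha}{d}\cdot\frac94\le2v_i .$$

Wald's identity, applied given $\gamma$ to all heads of coin $i$, yields $\mathrm Et_i\le\mathrm E(Jr_i)\le2h_i$. Since $c_i/(2+c_i)\le\min\{c_i/2,1\}$, we also have $\mathrm E(A_i+B_i)\le\min\{v_i,9N\}$. Thus $\mathrm En_i\le1+6h_i+2\min\{v_i,9N\}$, and the claim follows from $h_i\le\min\{v_i/4,1\}$. □

In particular, a direct implementation of one iteration uses $O(Np^2+N^2)$ arithmetic operations and standard draws on average, whatever the data and the current state. The expected number of $\mathrm{PG}(1,\cdot)$ draws is at most $N+4\sum_iv_i$.

Let $k(\cdot\,|\,\beta)$ be the Markov transition density of $\Phi$. It is a mixture of nondegenerate normal densities, so it is positive everywhere and $\Phi$ is Harris ergodic.

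## 3. Main results

Write $\pi(\cdot)$ for the posterior measure. Let $K$ be the Markov operator of $\Phi$ on the functions in $L^2(\pi)$ with mean zero. As for every DA chain, $K$ is self-adjoint and positive (Liu, Wong and Kong, 1994), so its spectral gap is $1-\|K\|$.

**Theorem 1.** *For every $X$ of full column rank and every $y\in\{0,1\}^N$, we have $\|K\|<1$. Moreover, there is a $\rho<1$ such that, from every starting point, the total variation distance between the law of $\beta^{(m)}$ and $\pi$ is $O(\rho^m)$.*

For a reversible chain, this implies the central limit theorem for every function in $L^2(\pi)$ (Roberts and Rosenthal, 1997).

The second theorem is quantitative. We write $|\cdot|$ for the Euclidean norm and measure regression parameters by $\|\beta\|=|X\beta|/\sqrt N$, the root mean square of the linear predictors.

**Theorem 2.** *Suppose that the maximum likelihood estimate $\hat\beta$ exists and that, for some $\eta>0$,*

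*(A) $\mathcal I(\beta)-\eta X^TX$ is positive semidefinite whenever $\|\beta-\hat\beta\|\le1$, and*

*(B) $\max_i x_i^T(X^TX)^{-1}x_i\le\eta^2/16$.*

*Then $1-\|K\|\ge10^{-8}\eta^3$.*

These conditions allow $p$ to be proportional to $N$, as the following consequence shows. It is proved in Appendix A.

**Corollary 1.** *For every $L<\infty$ there are constants $C_L,c_L>0$ with the following property. Let the $x_i$ be independent $\mathrm N_p(0,\Gamma)$ vectors, with $\Gamma$ nonsingular. Let $y$ be drawn from the model at a parameter $\beta_0$ with $\beta_0^T\Gamma\beta_0\le L^2$. If $N\to\infty$ with $N\ge C_Lp$, then $\Pr(1-\|K\|\ge c_L)\to1$.*

One might hope that a correct model and a bounded signal make sampling easy for any design. The last theorem rules this out under the usual complexity assumption. Consider the additive two-way model, in which an observation on treatment $u$ in block $j$ has success probability $F(\alpha_u+\tau_j)$, with $\alpha_0=0$. Cell sizes may differ and cells may be empty, provided that $X$ has full rank.

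We say that an algorithm *samples typical posteriors* at a given design and true parameter if its output can be coupled, given $y$, with a draw from (1) so that the two agree to within $1/N$ in every coordinate with probability at least $3/4$. This probability includes the randomness of $y$.

**Theorem 3.** *There is a constant $L_0$ such that, unless NP = RP, no randomized algorithm running in time polynomial in $N$ samples typical posteriors at all two-way designs and all true parameters with $\alpha=0$ and $\max_j|\tau_j|\le L_0$.*

Theorem 3 is proved in Appendix B. For Theorems 1 and 2 we use conductance, as Lee and Zhang (2024) did for log-concave DA targets. The loss of log-concavity is handled by a radial comparison. We need two known inequalities.

First, suppose that a reversible chain with invariant law $\pi$ moves from $E$ to $E^c$ with stationary probability at least $\phi\,\pi(E)$ whenever $\pi(E)\le1/2$. Then its spectral gap is at least $\phi^2/8$ (Lawler and Sokal, 1988).

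Second, let $\nu$ have a density proportional to $e^{-\|\beta\|^2/(2\sigma^2)}$ times a log-concave function. If $C_1,C_2,C_3$ partition its support and $C_1,C_2$ are at distance at least $\delta$, then $\nu(C_3)\ge(\delta\log2/\sigma)\,\nu(C_1)\nu(C_2)$ (Cousins and Vempala, 2014). If $\nu(C_3)$ is the smallest of the three masses, then one of the other two is at least $1/3$. Hence

$$\nu(C_3)\ge\min\Big\{1,\frac{\delta\log2}{3\sigma}\Big\}\min\{\nu(C_1),\nu(C_2)\}. \tag{4}$$

We also need the derivatives of $Q$. Since $f'=f(1-2F)$ and $f''=f(1-6f)\le f$, for every $\Delta\in\mathbb R^p$,

$$\Delta^T\nabla Q(\beta)=\sum_i\big\{y_i-F_i+h_i(\tfrac12-F_i)\big\}x_i^T\Delta, \tag{5}$$

$$\Delta^T\nabla^2Q(\beta)\Delta\le\sum_if_i\Big(\frac{v_i}2-1\Big)(x_i^T\Delta)^2\le\frac12|X\Delta|^2. \tag{6}$$

In (6) we discarded the nonpositive term $-\frac12\operatorname{tr}\{(\mathcal I^{-1}\dot{\mathcal I})^2\}$, where $\dot{\mathcal I}$ is the derivative of $\mathcal I$ in the direction $\Delta$.

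Call $\beta$ and $\beta'$ *adjacent* if the total variation distance between $k(\cdot\,|\,\beta)$ and $k(\cdot\,|\,\beta')$ is at most $1/2$.

**Lemma 2.** *Any two points with $\|\beta-\beta'\|\le1/(3N)$ are adjacent. If $\max_iv_i\le1/4$ on the segment joining them, then $\|\beta-\beta'\|\le N^{-1/2}$ suffices.*

*Proof.* Put $\Delta=\beta'-\beta$ and take expectations under $\pi(\xi\,|\,\beta)$. We have $\mathrm E\Omega_{ii}\le\mathrm En_i/4$. Since $b_i\le\sqrt{c_i}\le1+c_i$, Lemma 1 also shows that $u$ is integrable. By (2), the Kullback–Leibler divergence of $\pi(\xi\,|\,\beta)$ from $\pi(\xi\,|\,\beta')$ is

$$\mathrm{KL}(\Delta)=Q(\beta+\Delta)-Q(\beta)-\Delta^TX^T\mathrm E(u-\Omega X\beta)+\tfrac12\Delta^TX^T(\mathrm E\Omega)X\Delta .$$

This smooth function is minimized at $\Delta=0$, which forces $X^T\mathrm E(u-\Omega X\beta)=\nabla Q(\beta)$. Taylor's theorem, (6) and Lemma 1 now give

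$$\mathrm{KL}(\Delta)\le\Big(\frac14+\frac{25N}8\Big)|X\Delta|^2\le4N^2\|\Delta\|^2 .$$

If $\max_iv_i\le1/4$ on the segment, then $Q$ is concave there and $\mathrm En_i\le2$, so $\mathrm{KL}(\Delta)\le N\|\Delta\|^2/4$. In both cases of the lemma the divergence is at most $1/2$. By Pinsker's inequality, the two laws of $\xi$ are within $1/2$ in total variation. Step 6 cannot increase this distance. □

**Lemma 3.** *Let $C=\{\beta:\|\beta-\beta_*\|\le s_0\}$ with $s_0\ge1$, and let $\kappa\in(0,1]$ and $\lambda>0$. Suppose that*

*(i) $\pi(C_3)\ge\kappa\min\{\pi(C_1),\pi(C_2)\}$ for every measurable partition of $C$ in which no point of $C_1$ is adjacent to a point of $C_2$, and*

*(ii) for all $\|e\|=1$ and $s\ge s_0-1/2$, the derivative in $s$ of $(p-1)\log s+Q(\beta_*+se)$ is at most $-\lambda$.*

*Then $1-\|K\|\ge\kappa^2(1-\theta)^2/4608$, where $\theta=e^{-\lambda/(3N)}$.*

*Proof.* Let $\pi(E)\le1/2$. Let $E_1$ consist of the points of $E$ from which the chain leaves $E$ in one step with probability less than $1/4$. Define $E_2\subseteq E^c$ in the same way, and let $E_3$ contain all other points. No point of $E_1$ is adjacent to a point of $E_2$. By (i), there is a $j\in\{1,2\}$ with $\pi(E_j\cap C)\le\pi(E_3)/\kappa$.

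For $\beta\notin C$, let $U(\beta)$ be the point obtained by moving $\beta$ a distance $1/(3N)$ toward $\beta_*$. Integrating in polar coordinates and using (ii), we get $\pi(G)\le\theta\,\pi(U(G))$ for every measurable $G\subseteq C^c$. By Lemma 2, $U(\beta)$ is adjacent to $\beta$, so $U(E_j\setminus C)\subseteq E_j\cup E_3$. Therefore

$$\pi(E_j)\le\pi(E_3)/\kappa+\theta\{\pi(E_j)+\pi(E_3)\}.$$

Since $\pi(E)\le\pi(E^c)$, it follows for either value of $j$ that

$$\pi(E)\le\pi(E_j)+\pi(E_3)\le\frac{3\,\pi(E_3)}{\kappa(1-\theta)} .$$

The stationary probabilities of moving from $E$ to $E^c$ and from $E^c$ to $E$ are equal, and their sum is at least $\pi(E_3)/4$. We may thus take $\phi=\kappa(1-\theta)/24$ in the bound of Lawler and Sokal. □

*Proof of Theorem 1.* We apply Lemma 3 with $\beta_*=0$. Since $|\psi|F(-|\psi|)\le1$,

$$(y_i-F_i)\psi_i\le1\qquad\text{and}\qquad(F_i-\tfrac12)\psi_i\ge\tfrac12|\psi_i|-1 .$$

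Step 1 selects only sets $S$ for which $X_S$ is invertible. There are finitely many such sets, so there is a $\lambda>0$ with

$$\sum_ih_i|\psi_i|=\mathrm E\sum_{i\in S}|x_i^T\beta|\ge4\lambda\|\beta\|\qquad\text{for all }\beta.$$

By (5), $\beta^T\nabla Q(\beta)\le N+p-2\lambda\|\beta\|$. The derivative in (ii) is thus at most $(N+2p)/s-2\lambda$, and (ii) holds for large $s_0$.

On the resulting ball $C$, the posterior density lies between two positive multiples of $e^{-\|\beta\|^2/2}$. Lemma 2 and (4), with $\delta=1/(3N)$, then give (i) for some $\kappa>0$. Hence $\|K\|<1$.

Now fix a starting point $\beta$, and let $H\ge1$. On the event $\pi(\beta\,|\,\xi,y)\le H\pi(\beta\,|\,y)$, Bayes' rule shows that $\pi(\xi\,|\,\beta)$ is at most $H$ times the stationary density of $\xi$. The normal density $\pi(\beta\,|\,\xi,y)$ is bounded by a constant times $(\operatorname{tr}\Omega)^{p/2}$. By Lemma 1 and Markov's inequality, the event therefore fails with probability $O(H^{-2/p})$.

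So the law of $\beta^{(1)}$ is the sum of a measure with density at most $H$ relative to $\pi$ and a measure of mass $O(H^{-2/p})$. After $m$ further steps, the distance from $\pi$ is at most $\sqrt H\|K\|^m+O(H^{-2/p})$. Taking $H=\rho_0^{-m}$, with $\|K\|<\rho_0<1$, completes the proof. □

*Proof of Theorem 2.* We apply Lemma 3 with $\beta_*=\hat\beta$ and $s_0=1$. Since $f\le1/4$, we have $\eta\le1/4$. Summing the leverages in (B) gives $p\le\eta^2N/16$.

On $C$, conditions (A) and (B) imply $v_i\le\eta/16\le1/4$. By (6), the function $Q(\beta)+\eta N\|\beta\|^2/4$ is concave on $C$. Hence (4) applies to the posterior restricted to $C$, with $\sigma^{-2}=\eta N/2$. The second part of Lemma 2 allows $\delta=N^{-1/2}$, so (i) holds with $\kappa=\sqrt\eta/7$.

Next let $\|e\|=1$ and $s\ge1/2$. By (A) and the concavity of $\ell$, the derivative of $\ell(\hat\beta+se)$ is at most $-\eta N/2$. By (5), the derivative of the log prior is at most

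$$\frac12\sum_ih_i|x_i^Te|\le\frac12\sqrt{pN}\le\frac{\eta N}8 .$$

Also $(p-1)/s\le2p\le\eta N/8$. Thus (ii) holds with $\lambda=\eta N/4$, and $1-\theta=1-e^{-\eta/12}\ge\eta/13$. Lemma 3 gives

$$1-\|K\|\ge\frac{\eta^3}{49\cdot169\cdot4608}\ge10^{-8}\eta^3 .\qquad\square$$

## 4. Discussion

The algorithm of Section 2 brings Jeffreys' prior within the reach of Polya-Gamma Gibbs sampling. Its geometric ergodicity requires nothing beyond identifiability. Much of the construction serves to obtain the bound $25N$ in Lemma 1, which keeps the step size from vanishing in the tails.

The quantitative results are narrower. The constant in Theorem 2 is far too small for choosing a run length, and we have not studied the algorithm numerically. Condition (A) is well suited to dense designs, but it forces $\eta$ to be small in ANOVA models with many levels. Theorem 2 also says nothing about separated data.

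The layouts in Theorem 3 are very unbalanced, and it remains to determine which layouts admit fast sampling. Finally, we do not claim that $K$ is trace-class. The offsets $b_i$ track the size of the linear predictors, and we suspect that this prevents compactness.

## Appendix A: Proof of Corollary 1

Conditions (A) and (B) are invariant under linear reparametrization, so we may take $\Gamma=I$. If $C_L$ is large enough, each of the following events has probability tending to one. The concentration and Vapnik–Chervonenkis (VC) bounds that we use can be found in Vershynin (2018).

First, all eigenvalues of $X^TX$ lie in $[N/4,4N]$, and $\max_i|x_i|^2\le2p+8\log N$.

Second, simultaneously for all $|\beta|\le L+3$ and $|e|=1$, at least $N/2$ of the rows satisfy both $|x_i^T\beta|\le2L+6$ and $|x_i^Te|\ge1/2$. Indeed, each such set has normal probability greater than $0.57$, and the class of these sets has VC dimension $O(p)$. On this event, the eigenvalues of $\mathcal I(\beta)$ are at least $\eta_0N$ for $|\beta|\le L+3$, where $\eta_0=f(2L+6)/8$.

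Third, $|\nabla\ell(\beta_0)|<\eta_0N$. To see this, condition on an $X$ satisfying the first event. For a unit vector $e$, Hoeffding's inequality gives

$$\Pr\{e^T\nabla\ell(\beta_0)\ge\eta_0N/2\}\le e^{-\eta_0^2N/8}.$$

Now take a union bound over a $1/2$-net of the unit sphere with at most $5^p$ points.

On these three events, $\ell$ has negative outward derivative on the sphere $|\beta-\beta_0|=1$. So $\hat\beta$ exists and $|\hat\beta|\le L+1$. If $\|\beta-\hat\beta\|\le1$, then $|\beta|\le L+3$, and hence (A) holds with $\eta=\eta_0/4$. The leverages are at most $4(2p+8\log N)/N$, so (B) holds when $C_L$ and $N$ are large. Theorem 2 now applies. □

## Appendix B: Proof of Theorem 3

Apart from $F$, $f$, $Q$ and $N$, the notation here is independent of that in Section 2. Take a graph with vertices $1,\dots,n$, none of them isolated, and $q$ edges. Its largest cut has $q^*\ge q/2$ edges, and finding a cut with at least $0.95q^*$ edges is NP-hard (Håstad, 2001). We build a design for which a typical posterior draw reveals such a cut. Constants do not depend on the graph, and limits are taken as $q\to\infty$. The integer $M$, specified below, satisfies $q\le M=O(q)$.

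**Eliminating the blocks.** Every block will be a *comparison* $(u,u',o)$. It has one observation on treatment $u$, $M$ observations on treatment $u'$, and true block effect $o$, where $|o|\le L_0$. There will be $O(Mq)$ comparisons.

Parametrize comparison $j$ by the logit $\zeta_j=\alpha_{u'}+\tau_j$ of its large cell. Put $H_j=Mf(\zeta_j)$ and $l_j=f(\alpha_u-\alpha_{u'}+\zeta_j)$. Let $\mathcal L(\cdot)$ be the weighted Laplacian of the multigraph of comparisons, with the row and column of treatment 0 deleted. A Schur complement and the matrix-tree theorem give

$$\det\mathcal I=\prod_j(H_j+l_j)\,\det\mathcal L\Big(\frac{H_jl_j}{H_j+l_j}\Big)=\prod_jH_j\sum_{\mathcal T}\prod_{j\in\mathcal T}l_j\prod_{j\notin\mathcal T}\Big(1+\frac{l_j}{H_j}\Big),$$

where $\mathcal T$ ranges over spanning trees.

Let $Q^\circ(\alpha)$ be the log-likelihood of the single observations plus $\frac12\log\det\mathcal L(l_j)$, both evaluated at $\zeta_j=o_j$. The functions $\log F$ and $\log f$ are 1-Lipschitz, and $l_j/H_j\le e^{|\zeta_j|}/M$. Hence

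$$\Big|Q(\alpha,\zeta)-Q^\circ(\alpha)-\sum_j\log\varphi_j(\zeta_j)-\text{const}\Big|\le\sum_j\big\{2|\zeta_j-o_j|+e^{L_0}/M\big\}.$$

Here $\varphi_j$ is the density of the logit of a $\mathrm{Beta}(S_j+\frac12,M-S_j+\frac12)$ variable, and $S_j$ counts the successes in the large cell.

By Hoeffding's inequality, $\max_j|S_j/M-F(o_j)|\le M^{-1/3}$ with probability tending to one. The formula for beta moments then gives $\mathrm E_{\varphi_j}e^{\pm2(\zeta_j-o_j)}\to1$ uniformly in $j$. It follows that $\mathrm E_{\varphi_j}e^{2|\zeta_j-o_j|}\to1$ as well. Integrating out $\zeta$, and using Jensen's inequality for the lower bound, we obtain

$$\log\pi(\alpha\,|\,y)=Q^\circ(\alpha)+\text{const}+o(Mq)\qquad\text{uniformly in }\alpha. \tag{7}$$

**An auxiliary treatment.** Define the even function

$$\mu(\delta)=\int_{\mathbb R}F(-z)F(\delta-z)\{f(z)+f(z-\delta)\}^{1/2}dz .$$

Beta integrals give $\mu(0)=3\sqrt2\,\pi/8$ and $\int F(-z)f(z)^{1/2}dz=\pi/2$. Splitting the integral at $z=\delta/4$ shows that $\mu(\delta)=\pi/2+O(e^{-\delta/4})$ as $\delta\to\infty$. Thus

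$$g(\delta)=\log\{\mu(\delta)/\pi+1/2\}$$

is even, continuous, exponentially decaying and not identically zero.

Consider a treatment with effect $z$ that has three observations, with logits $z-b-D$, $z-b'-D$ and $z+D$. For outcomes $\mathbf y\in\{0,1\}^3$, let $\mu_D^{\mathbf y}(b,b')$ be the integral over $z$ of their likelihood times

$$\{f(z-b-D)+f(z-b'-D)+f(z+D)\}^{1/2}.$$

Then $\mu_D^{\mathbf y}\le3\pi$, and $\log\mu_D^{\mathbf y}$ is $\frac32$-Lipschitz in each argument.

Take $\mathbf y=001$. Split the integral at zero and recenter the two parts at $\pm D$. By dominated convergence, they tend to $\mu(b-b')$ and $\pi/2$ as $D\to\infty$. In view of the Lipschitz bound,

$$\log\mu_D^{001}(b,b')\to\log\pi+g(b-b')\qquad\text{uniformly on compact sets.} \tag{8}$$

**A potential that encodes cuts.** The Fourier transform $\hat g$ is real analytic and not identically zero. So we can fix a rational $\omega>0$ with $\hat g(\omega)\hat g(2\omega)\ne0$. Let

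$$P(s,s')=\frac{1-\cos\omega s\,\cos\omega s'}2-\frac{(\sin\omega s+\sin\omega s')^2}4 . \tag{9}$$

Up to an additive constant, $P$ equals $-\frac12\cos\omega(s-s')+\frac18\cos2\omega s+\frac18\cos2\omega s'$. Put $T=\pi/\omega+1$, choose a rational $\kappa>0$ with $(3T+2\omega+3)\kappa<1/200$, and set $\epsilon=\kappa/16$.

Each of the three cosine terms has the form $c\cos\omega'\delta$. Up to an additive constant, this equals $\int g(\delta-t)\varrho(t)\,dt$ for the bounded nonnegative function

$$\varrho(t)=|c/\hat g(\omega')|+\{c/\hat g(\omega')\}\cos\omega't .$$

Truncate the integral to $|t|\le T_1$. The error is bounded independently of $T_1$, and its supremum over $|\delta|\le T_1/2$ tends to zero as $T_1\to\infty$. Riemann sums approximate the truncated integral uniformly in $\delta$. We therefore obtain a finite list of rational weights $a_l>0$ and shifts $t_l$, with $e^{t_l}$ rational, such that

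$$\Big|\sum_la_l\,g(b_l-b_l')-P(s,s')-\text{const}\Big|\le\epsilon(1+|s|+|s'|)$$

for all $s,s'$. Here each pair $(b_l,b_l')$ is one of $(s-t_l,s')$, $(s-t_l,0)$ and $(s'-t_l,0)$.

Now use (8) on a large compact set, and the bound $\mu_D^{001}\le3\pi$ outside it. For large $D$, and with a suitable constant,

$$\sum_la_l\log\mu_D^{001}(b_l,b_l')-P(s,s')-\text{const}\le2\epsilon(1+|s|+|s'|) \tag{10}$$

for all $s,s'$. On $[-T,T]^2$, the absolute value of the left side obeys the same bound. Fix such a $D$, with $e^D$ rational and

$$3e^{\max_l|t_l|-D}\sum_la_l\le\epsilon/6,$$

and put $L_0=D+\max_l|t_l|$.

**The design.** Let $M$ be the least integer not below $q$ for which $\kappa M$ and all $a_lM$ are integers. The treatments are 0, the $n$ vertices, and auxiliary treatments. For each edge $uu'$ of the graph we include the following.

* There are $\kappa M$ comparisons $(u,0,0)$ and $\kappa M$ comparisons $(u',0,0)$. We call these two groups *batches*.
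* For each $l$ there are $a_lM$ new auxiliary treatments. Each supplies the single observation in three comparisons, chosen so that its logits in $Q^\circ$ are $z-b_l-D$, $z-b_l'-D$ and $z+D$, with $(s,s')=(\alpha_u,\alpha_{u'})$. The true block effects are $t_l-D$, $-D$ and $D$.

The design is connected, so $X$ has full rank, and $N=O(q^3)$. Under $\alpha=0$, the success probabilities lie in a fixed finite set of rationals, so the data can be simulated efficiently.

By Hoeffding's inequality, two further events hold with probability tending to one. In every batch, the fraction of successes among the single observations lies in $[3/8,5/8]$. For every edge, at most $\epsilon M/3$ auxiliary treatments have an outcome other than $001$. We work on these events.

**The posterior of the vertex effects.** Write

$$\mathcal P=\sum_{uu'}P(\alpha_u,\alpha_{u'}),\qquad W=\sum_{uu'}(|\alpha_u|+|\alpha_{u'}|),$$

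with sums over edges. No two auxiliary treatments share a block. So the determinant in $Q^\circ$ is the product of their diagonal entries and the determinant of an $n\times n$ Schur complement $\mathcal L'$. In the semidefinite order, the batches give $\mathcal L'\ge\operatorname{diag}(f(\alpha_u))$, and a trace bound gives $\mathcal L'\le NI$. Hence $|\log\det\mathcal L'|\le n\log(4N)+W$.

Up to this error, integrating out the auxiliary effects in (7) leaves one factor $\mu_D^{\mathbf y}$ for each auxiliary treatment, together with the likelihoods of the batches. By the Lipschitz bound, replacing every outcome $\mathbf y$ by $001$ changes the log density by a constant plus a term of absolute value at most $\epsilon MW$. The log-likelihood of a batch at vertex $u$, normalized to vanish at zero, lies between $-\kappa M|\alpha_u|$ and $\kappa M(1-\frac38|\alpha_u|)$.

For large $q$, the errors from (7) and $\mathcal L'$ total at most $\epsilon M(q+W)$. Using (10), we conclude that the posterior density of $(\alpha_1,\dots,\alpha_n)$ is proportional to $e^\Psi$, where

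$$\Psi\le M\mathcal P+3\kappa Mq-\kappa MW/8\quad\text{on }\mathbb R^n,\qquad\Psi\ge M\mathcal P-3T\kappa Mq\quad\text{on }[-T,T]^n .$$

Placing the two sides of a largest cut at $0$ and $\pi/\omega$ gives $\mathcal P=q^*$. Since $P$ is $\omega$-Lipschitz in each argument, $\mathcal P\ge q^*-2\omega\kappa q$ on a cube of side $\kappa$ around that point. We bound the normalizing constant from below on this cube and use $W\ge\sum_{u=1}^n|\alpha_u|$ in the upper bound. This yields

$$\Pr\big(\mathcal P<q^*-q/100\ \big|\ y\big)\le\Big(\frac{16}{\kappa^2M}\Big)^ne^{-Mq/200}\to0 .$$

**Recovering a cut.** Suppose that an algorithm as in the theorem exists, and run it on the simulated data. With probability at least $3/4-o(1)$, its output satisfies $\mathcal P\ge q^*-q/50\ge0.96q^*$.

Assign each vertex $u$ independently to the first side of a cut with probability $(1+\cos\omega\alpha_u)/2$. By (9), the expected size of this cut is at least $\mathcal P$. The method of conditional expectations, applied to rational approximations of these probabilities, then finds a cut of size at least $0.95q^*$ in polynomial time. Hence NP $\subseteq$ BPP, which implies NP = RP. □
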